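\documentclass[a4paper,10pt]{scrartcl}
\usepackage{fullpage,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\pred}{\mathrm{pred}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\minimize}{minimize}

\title{A Short Convergence Proof for Proximal Quasi-Newton Methods under the Kurdyka--\L{}ojasiewicz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

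\begin{abstract}
Vom Dahl, De Marchi \& Kanzow proved that their regularized proximal quasi-Newton method (RPQN) converges, with rates, under the Kurdyka--\L{}ojasiewicz property and local Lipschitz continuity of the gradient.
We give a simpler proof of this result at full strength.
Convergence follows from one telescoping inequality that holds for accepted and rejected steps alike.
The argument needs no upper bound on the regularization parameter, no recursion between consecutive step lengths, and no induction on partial sums.
A direct bound on the regularization parameter then yields stationarity and the rates.
The same inequality also proves convergence of the averaged nonmonotone variant.

\medskip
{\small
\noindent\textbf{Keywords.} Nonsmooth nonconvex optimization; proximal quasi-Newton method; Kurdyka--\L{}ojasiewicz inequality; finite length.

\noindent\textbf{AMS Subject Classifications.} 65K10, 90C26, 90C53.}
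\end{abstract}

\section{Introduction}

This note concerns the composite problem
\begin{equation}\tag{P}\label{problem}
	\minimize_{x\in\R^n}~F(x)\coloneqq f(x)+\varphi(x),
\end{equation}
with a loss $f\colon\R^n\to\R$ and a regularizer $\varphi\colon\R^n\to\R\cup\{\infty\}$, neither of which has to be convex.

\begin{assumption}\label{ass:general}
The data of \eqref{problem} have the following properties:
\begin{enumerate}[(a)]
	\item $f$ is of class $C^1$ on an open superset of $\dom\varphi$;
	\item $\varphi$ is proper, lower semicontinuous and prox-bounded;
	\item $\inf F>-\infty$.
\end{enumerate}
\end{assumption}

The method RPQN of vom Dahl, De Marchi \& Kanzow \cite{DDK} adds a quadratic term with weight $\mu_k$ to a quasi-Newton model of $F$, and raises $\mu_k$ whenever a step is rejected.
Its main convergence result \cite[Theorems~3.19 and~3.20]{DDK} assumes bounded model Hessians and a locally Lipschitz gradient.
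It says that if $x^*$ is a stationary accumulation point of the successful iterates, $F(x^k)\to F(x^*)$, and $F$ has the Kurdyka--\L{}ojasiewicz (KL) property at $x^*$, then the whole sequence converges to $x^*$, at a rate determined by the KL exponent.
Our purpose is to prove this more simply.

\subsection{Related work}

The standard KL argument is that of Attouch, Bolte \& Svaiter \cite{ABS}.
For step lengths $\ell_k$, objective gaps $a_k$ and a desingularization function $\chi$, it derives the two-step recursion
\begin{equation}\label{eq:twostep}
	2\ell_k\le\ell_{k-1}+C\bigl(\chi(a_k)-\chi(a_{k+1})\bigr).
\end{equation}
An induction then bounds the partial sums of the $\ell_k$ and keeps the iterates near $x^*$.
A uniform constant $C$ requires control of the stepsizes.
Frankel, Garrigos \& Peypouquet \cite{FGP} allow vanishing stepsizes, but impose a condition that couples the parameters of consecutive steps.

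When $\nabla f$ is only locally Lipschitz, the proofs known to us therefore have two stages.
They first bound the regularization parameter near an accumulation point, as in Kanzow \& Mehlitz \cite{KM}, and only then apply the KL inequality.
This is the route of Jia, Kanzow \& Mehlitz \cite{JKM} for the proximal gradient method, and of Kanzow \& Lehmann \cite{KL} and Jia \& Wang \cite{JW} for its nonmonotone variants.
The proof in \cite{DDK}, the closest earlier work, adapts \cite{JKM}.
Since \eqref{eq:twostep} is not available after a rejected step, it also passes to the subsequence of successful iterations.

Our proof borrows two older ideas.
Absil, Mahony \& Andrews \cite{AMA} avoid stepsize conditions in smooth optimization by comparing the decrease with the \emph{product} of the step length and the gradient norm at the old iterate.
Merlet \& Pierre \cite{MP} treat the backward Euler scheme, where the gradient is taken at the new iterate, by asking whether a step \emph{halves} the energy gap; they work with the classical \L{}ojasiewicz inequality.
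A similar case distinction appears in the rate estimates of Attouch \& Bolte \cite{AB} and of \cite{FGP}.

\subsection{Contributions}

We observe that these two ideas together remove the first stage and most of the second.
The decrease achieved by RPQN is at least of order $\mu_k\ell_k^2$, and some subgradient at the new iterate is at most of order $\mu_k\ell_k$.
Thus $\mu_k$ cancels from the product estimate.
The halving argument, carried out for a general concave $\chi$, then gives
\[
	\ell_k\le\Psi(a_k)-\Psi(a_{k+1}),
	\qquad
	\Psi(t)=\mathrm{const}\cdot\bigl(\sqrt t+\chi(t/2)\bigr),
\]
near $x^*$.
So $\|x^k-x^*\|+\Psi(a_k)$ cannot increase once it is small, and convergence follows.
A quantity of this form occurs in \cite[Lemma~3.17]{DDK}, where its value at one index is the radius for the induction.
Here its monotonicity replaces that induction.

The complete proof of \cite[Theorem~3.19]{DDK} consists of Lemma~\ref{lem:basic} and Theorem~\ref{thm:main}, and it uses fewer hypotheses than the original (Remark~\ref{rem:unused}).
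An upper bound on $\mu_k$ is used only for stationarity and rates \cite[Theorems~3.16 and~3.20]{DDK}, which we also prove in full.
We invoke no result of \cite{DDK} and no abstract KL convergence theorem.
The subproblem solver and the Kleinmichel update of \cite{DDK} are independent of this theory and are not discussed.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the background.
Section~\ref{sec:analysis} states the algorithm and proves convergence, stationarity and rates, in this order.
Section~\ref{sec:nm} treats the nonmonotone variant, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:appendix} recovers the global results of \cite{DDK} that assume no Lipschitz continuity.

\subsection{Notation}

We use the Euclidean inner product and norm, and the induced matrix norm.
The closed ball with center $x$ and radius $\varepsilon$ is $\ball_\varepsilon(x)$.
We set $\dist(x,C)\coloneqq\inf_{y\in C}\|x-y\|$ and $\dom\varphi\coloneqq\{x\mid\varphi(x)<\infty\}$.
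The symbol $\to_{\mathcal L}$ denotes convergence along an infinite index set $\mathcal L$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Limiting subdifferential}

We need three textbook facts about the limiting subdifferential $\partial$; see \cite[8.7, 8.8 and 10.1]{RW}.
\begin{itemize}
	\item If $h$ is $C^1$ near $x\in\dom\varphi$, then $\partial(h+\varphi)(x)=\nabla h(x)+\partial\varphi(x)$.
	\item If $x$ minimizes a proper function $g$, then $0\in\partial g(x)$.
	\item If $y^k\to x\in\dom F$, $F(y^k)\to F(x)$ and $\dist(0,\partial F(y^k))\to0$, then $0\in\partial F(x)$.
\end{itemize}
The last fact is called \emph{robustness}.
Points with $0\in\partial F(x)$ are \emph{stationary}.

\subsection{Prox-boundedness}

The function $\varphi$ is \emph{prox-bounded} if $\varphi+\frac1{2\gamma}\|\cdot-z\|^2$ is bounded below for some $\gamma>0$ and $z\in\R^n$.
In that case there is $\rho>0$ with
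\begin{equation}\label{eq:proxbounded}
	\varphi(y)\ge-\rho\,(1+\|y\|^2)\qquad\text{for all }y\in\R^n.
\end{equation}

\subsection{Kurdyka--\L{}ojasiewicz property}

\begin{definition}\label{def:KL}
Let $\eta>0$.
A \emph{desingularization function} is a continuous concave function $\chi\colon[0,\eta]\to[0,\infty)$ with $\chi(0)=0$ that has a continuous, positive derivative on $(0,\eta)$.
The function $F$ has the \emph{KL property} at $x^*\in\dom F$ if, for some such $\eta$ and $\chi$ and some neighborhood $U$ of $x^*$,
\begin{equation}\label{eq:KL}
	\chi'\bigl(F(x)-F(x^*)\bigr)\dist\bigl(0,\partial F(x)\bigr)\ge1
	\qquad\text{whenever }x\in U\text{ and }0<F(x)-F(x^*)<\eta.
\end{equation}
\end{definition}

The next lemma serves only for the rates.
Such estimates are well known \cite{AB,FGP}.
We include a proof because the left-hand side of the recursion contains $e_{j+1}$, whereas \cite[Lemma~2.5]{DDK} requires $e_j$ there.

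\begin{lemma}\label{lem:rates}
Let $\theta\in(0,1)$ and $K>0$.
Let $\{e_j\}$ be nonincreasing with limit $0$, and suppose that $e_{j+1}^{2\theta}\le K(e_j-e_{j+1})$ for all large $j$.
Then, for all large $j$:
\begin{enumerate}[(a)]
	\item $e_{j+1}\le(Ke_j)^{1/(2\theta)}$;
	\item if $\theta=\frac12$, then $e_{j+1}\le\frac K{K+1}e_j$;
	\item if $\theta>\frac12$, then $e_j\le Cj^{-1/(2\theta-1)}$ for a constant $C>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are immediate.
For (c) we may assume that all $e_j$ are positive.
Put $p\coloneqq2\theta-1$ and $h_j\coloneqq e_{j+1}^p/K$, so that $h_j\to0$.
The recursion reads $e_j\ge(1+h_j)e_{j+1}$, whence
\[
	e_{j+1}^{-p}-e_j^{-p}\ge\frac{1-(1+h_j)^{-p}}{Kh_j}\longrightarrow\frac pK.
\]
Summation gives $e_j^{-p}\ge pj/(2K)$ for all large $j$.
\end{proof}

\section{Methodology and convergence analysis}\label{sec:analysis}

\subsection{Algorithm}

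Given $x^k\in\dom\varphi$, a symmetric matrix $B_k$ and $\mu_k>0$, define the models
\begin{align*}
	q_k(x)&\coloneqq f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle x-x^k,B_k(x-x^k)\rangle+\varphi(x),\\
	\hat q_k(x)&\coloneqq q_k(x)+\tfrac{\mu_k}2\|x-x^k\|^2.
\end{align*}
A \emph{candidate} is a point $\hat x^k$ with
\begin{equation}\label{eq:candidate}
	\hat q_k(\hat x^k)\le\hat q_k(x^k)=F(x^k)
	\qquad\text{and}\qquad
	0\in\partial\hat q_k(\hat x^k).
\end{equation}
It lies in $\dom\varphi$, but need not minimize $\hat q_k$.
Its step, actual reduction and predicted reduction are
\[
	d^k\coloneqq\hat x^k-x^k,\qquad
	\ared_k\coloneqq F(x^k)-F(\hat x^k),\qquad
	\pred_k\coloneqq F(x^k)-q_k(\hat x^k).
\]

\begin{algorithm}[htb]
\caption{RPQN \cite[Algorithm~1]{DDK}}\label{alg}
\begin{algorithmic}[1]
	\Require $c_1\in(0,1)$, $\sigma_2>1$, $0<\mu_{\min}\le\mu_0\le\mu_{\max}<\infty$, $x^0\in\dom\varphi$, $B_0$ symmetric.
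	\For{$k=0,1,2,\dots$}
		\State Look for a candidate $\hat x^k$.
		\If{one is found and $\ared_k\ge c_1\pred_k$}\Comment{successful}
			\State Put $x^{k+1}=\hat x^k$; pick any symmetric $B_{k+1}$ and any $\mu_{k+1}\in[\mu_{\min},\mu_{\max}]$.
		\Else\Comment{unsuccessful}
			\State Put $(x^{k+1},B_{k+1},\mu_{k+1})=(x^k,B_k,\sigma_2\mu_k)$.
		\EndIf
	\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{DDK}, the search in Algorithm~\ref{alg} is understood to return a candidate whenever one exists.
Let $\mathcal K$ be the set of iterations in which a candidate is found, and $\mathcal S\subseteq\mathcal K$ the set of successful ones.
Note that $\mu_k\ge\mu_{\min}$ for all $k$.
We abbreviate
\[
	\ell_k\coloneqq\|x^{k+1}-x^k\|,\qquad\delta_k\coloneqq F(x^k)-F(x^{k+1}).
\]
For $k\in\mathcal K$, the two conditions in \eqref{eq:candidate} and the sum rule give
\begin{equation}\label{eq:candidate2}
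	\pred_k\ge\tfrac{\mu_k}2\|d^k\|^2
	\qquad\text{and}\qquad
	\nabla f(\hat x^k)-\nabla f(x^k)-(B_k+\mu_kI)d^k\in\partial F(\hat x^k).
\end{equation}
By the acceptance test, and since $\ell_k=\delta_k=0$ for $k\notin\mathcal S$,
\begin{equation}\label{eq:decrease}
	\delta_k\ge\tfrac{c_1}2\mu_k\ell_k^2\qquad\text{for all }k.
\end{equation}
In particular, $\{F(x^k)\}$ is nonincreasing.

\subsection{Convergence under the KL property}

The remaining hypotheses are as follows.

\begin{assumption}\label{ass:B}
There is $M_B>0$ such that $\|B_k\|\le M_B$ for every $k$.
\end{assumption}

\begin{assumption}\label{ass:lip}
Every point of $\dom\varphi$ has a neighborhood on which $\nabla f$ is Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{ass:KL}
There is a point $x^*\in\dom\varphi$ such that:
\begin{enumerate}[(a)]
	\item $x^*$ is an accumulation point of $\{x^k\}$, and $F(x^k)\to F(x^*)$;
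	\item $F$ has the KL property at $x^*$, with $\eta$, $\chi$ and $U$ as in Definition~\ref{def:KL}.
\end{enumerate}
\end{assumption}

In \cite{DDK}, $x^*$ is required to be a stationary accumulation point of the successful iterates with $F(x^k)\to_{\mathcal S}F(x^*)$.
This implies Assumption~\ref{ass:KL}(a), because $\{F(x^k)\}$ is monotone.

For the rest of this section, fix $\varepsilon,L>0$ such that $\nabla f$ is $L$-Lipschitz on an open set containing $\ball_\varepsilon(x^*)$.
When Assumption~\ref{ass:KL}(b) is in force, we also take $\ball_\varepsilon(x^*)\subseteq U$.
The point of the first lemma is that its constant does not depend on $\mu_k$.

\begin{lemma}\label{lem:basic}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:lip} hold.
Then there is $\beta>0$ such that:
\begin{enumerate}[(a)]
	\item $\ell_k\le\beta\sqrt{\delta_k}$ for all $k$;
	\item $\ell_k\dist(0,\partial F(x^{k+1}))\le\beta\delta_k$ for all $k\in\mathcal S$ with $x^k,x^{k+1}\in\ball_\varepsilon(x^*)$.
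\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:decrease} and $\mu_k\ge\mu_{\min}$.
For $k$ as in (b), the inclusion in \eqref{eq:candidate2} gives
\begin{equation}\label{eq:subgradient}
	\dist\bigl(0,\partial F(x^{k+1})\bigr)\le(L+M_B+\mu_k)\,\ell_k\le\Bigl(1+\frac{L+M_B}{\mu_{\min}}\Bigr)\mu_k\ell_k.
\end{equation}
Multiply by $\ell_k$ and apply \eqref{eq:decrease}.
\end{proof}

This is all we need for the main result, which contains \cite[Theorem~3.19]{DDK}.
Put
\[
	a_k\coloneqq F(x^k)-F(x^*),\qquad
	\Psi(t)\coloneqq4\beta\bigl(\sqrt t+\chi(t/2)\bigr)\quad\text{for }t\in[0,\eta].
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:KL} hold.
Then $x^k\to x^*$, and for all large $k$,
\begin{equation}\label{eq:length}
	\|x^k-x^*\|\le\sum_{i\ge k}\ell_i\le\Psi(a_k).
\end{equation}
\end{theorem}
\begin{proof}
Since $a_k\downarrow0$, we may restrict attention to indices with $a_k<\eta$.
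Let $V_k\coloneqq\|x^k-x^*\|+\Psi(a_k)$.
We claim that
\begin{equation}\label{eq:onestep}
	V_k\le\varepsilon\quad\Longrightarrow\quad\ell_k\le\Psi(a_k)-\Psi(a_{k+1}).
\end{equation}
Both summands of $\Psi$ are increasing, so it suffices to bound $\ell_k$ by the decrease of either one.
If $k\notin\mathcal S$, then $\ell_k=0$ and there is nothing to prove.
Let $k\in\mathcal S$ and $V_k\le\varepsilon$.
Lemma~\ref{lem:basic}(a) gives $\ell_k\le\beta\sqrt{a_k}\le\Psi(a_k)$, so both $x^k$ and $x^{k+1}$ lie in $\ball_\varepsilon(x^*)$.

\emph{If $a_{k+1}\le a_k/2$}, then $\sqrt{a_{k+1}}\le\frac34\sqrt{a_k}$, and so
\[
	\ell_k\le\beta\sqrt{a_k}\le4\beta\bigl(\sqrt{a_k}-\sqrt{a_{k+1}}\bigr).
\]

\emph{If $a_{k+1}>a_k/2$}, then $0<a_{k+1}\le a_k<\eta$, and \eqref{eq:KL} applies at $x^{k+1}$.
Together with Lemma~\ref{lem:basic}(b), it gives the first inequality in
\[
	\ell_k\le\beta\chi'(a_{k+1})(a_k-a_{k+1})
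	\le\beta\chi'(a_k/2)(a_k-a_{k+1})
	\le2\beta\bigl(\chi(a_k/2)-\chi(a_{k+1}/2)\bigr).
\]
The other two hold because $\chi$ is concave.
This proves \eqref{eq:onestep}.

By \eqref{eq:onestep} and the triangle inequality, $V_k\le\varepsilon$ implies $V_{k+1}\le V_k$.
Moreover, $\liminf V_k=0$ by Assumption~\ref{ass:KL}(a).
Hence $\{V_k\}$ is eventually nonincreasing and tends to $0$, so $x^k\to x^*$.
Summing \eqref{eq:onestep} gives \eqref{eq:length}.
\end{proof}

\begin{remark}\label{rem:unused}
The proof uses nothing about $\{\mu_k\}$ except $\mu_k\ge\mu_{\min}$, so it applies to any update rule with this property.
It also does not use prox-boundedness, stationarity of $x^*$, or the convention that a candidate is found whenever one exists.
Finite termination needs no separate treatment, since $a_{k+1}=0$ falls under the first case.
\end{remark}

\subsection{Stationarity of accumulation points}

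For stationarity and rates, the steps must not be too short, and this is where an upper bound on $\mu_k$ enters.
The next two lemmas are direct versions of the estimates in \cite[Lemmas~3.6 and~3.12]{DDK}.

\begin{lemma}\label{lem:candidate}
Suppose that Assumptions~\ref{ass:general} and~\ref{ass:B} hold and that $f$ is $C^1$ on an open set containing a ball $\ball_r(z)$, $r>0$.
Then there is $\mu^*>0$ such that $x^k\in\ball_r(z)$ and $\mu_k\ge\mu^*$ imply $k\in\mathcal K$ and $\|d^k\|\le r$.
\end{lemma}
\begin{proof}
Let $x^k\in\ball_r(z)$ and $u\in\R^n$.
By \eqref{eq:proxbounded} and Young's inequality,
\[
	\varphi(x^k+u)\ge-\rho\bigl(1+2\|x^k\|^2+2\|u\|^2\bigr),
	\qquad
	\langle\nabla f(x^k),u\rangle\ge-\tfrac12\|\nabla f(x^k)\|^2-\tfrac12\|u\|^2.
\]
Since $f$ and $\nabla f$ are bounded on the ball and $\|B_k\|\le M_B$, there is $A>0$, independent of $k$ and $u$, with
\[
	\hat q_k(x^k+u)\ge-A+\tfrac12(\mu_k-A)\|u\|^2.
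\]
If $\mu_k>A$, the proper lower semicontinuous function $\hat q_k$ is thus coercive and has a minimizer.
A minimizer is a candidate, so $k\in\mathcal K$.
Every candidate satisfies $\hat q_k(\hat x^k)\le F(x^k)\le F(x^0)$, hence $(\mu_k-A)\|d^k\|^2\le2(F(x^0)+A)$.
Any sufficiently large $\mu^*>A$ will therefore do.
\end{proof}

\begin{lemma}\label{lem:mu}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:lip} hold.
Then there is $\bar\mu$ such that $\mu_k\le\bar\mu$ whenever $x^k\in\ball_{\varepsilon/2}(x^*)$.
\end{lemma}
\begin{proof}
Take $\mu^*$ from Lemma~\ref{lem:candidate} for the ball $\ball_{\varepsilon/2}(x^*)$, and enlarge it so that $(1-c_1)\mu^*\ge L+M_B$.
If $x^k$ lies in this ball and $\mu_k\ge\mu^*$, then $k\in\mathcal K$ and $\hat x^k\in\ball_\varepsilon(x^*)$.
Lipschitz continuity of $\nabla f$ and \eqref{eq:candidate2} yield
\begin{align}
	\pred_k-\ared_k
	&=f(\hat x^k)-f(x^k)-\langle\nabla f(x^k),d^k\rangle-\tfrac12\langle d^k,B_kd^k\rangle\label{eq:modelerror}\\
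	&\le\tfrac12(L+M_B)\|d^k\|^2\le(1-c_1)\pred_k,\notag
\end{align}
so $k$ is successful.

Now let $k$ be any index with $x^k\in\ball_{\varepsilon/2}(x^*)$.
If $k=0$ or $k-1\in\mathcal S$, then $\mu_k\le\mu_{\max}$.
Otherwise iteration $k-1$ failed at the same point $x^{k-1}=x^k$, so $\mu_{k-1}<\mu^*$.
Thus $\bar\mu\coloneqq\max\{\mu_{\max},\sigma_2\mu^*\}$ works.
\end{proof}

We obtain \cite[Theorem~3.16]{DDK}, which does not involve the KL property.

\begin{theorem}\label{thm:stationary}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:lip} and~\ref{ass:KL}(a) hold.
Then $\mathcal S$ is infinite and $x^*$ is stationary.
\end{theorem}
\begin{proof}
An unsuccessful iteration keeps $x^k$ and multiplies $\mu_k$ by $\sigma_2$.
By Lemma~\ref{lem:mu}, every run of such iterations in $\ball_{\varepsilon/2}(x^*)$ therefore ends with a success.
Hence $x^k\to_{\mathcal L}x^*$ for an infinite set $\mathcal L\subseteq\mathcal S$.
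Since $\delta_k\to0$, we have $\ell_k\to0$ and $x^{k+1}\to_{\mathcal L}x^*$.
Now \eqref{eq:subgradient} and Lemma~\ref{lem:mu} give $\dist(0,\partial F(x^{k+1}))\to_{\mathcal L}0$.
As $F(x^{k+1})\to F(x^*)$, robustness yields $0\in\partial F(x^*)$.
\end{proof}

\subsection{Rates of convergence}

The following statement is \cite[Theorem~3.20]{DDK}.
There the successful iterations are counted from a later index on, which affects only the constants.

\begin{theorem}\label{thm:rates}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:KL} hold with $\chi(t)=ct^{1-\theta}$, where $c>0$ and $\theta\in(0,1)$.
Write $\mathcal S=\{s_0<s_1<\cdots\}$ and $e_j\coloneqq F(x^{s_j})-F(x^*)$.
Then the gaps $s_{j+1}-s_j$ are bounded, and:
\begin{enumerate}[(a)]
	\item if $\theta<\frac12$, then $e_j\to0$ Q-superlinearly and $x^{s_j}\to x^*$ R-superlinearly, both with order $\frac1{2\theta}$;
	\item if $\theta=\frac12$, then $e_j\to0$ Q-linearly and $x^{s_j}\to x^*$ R-linearly;
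	\item if $\theta>\frac12$, then $e_j=O\bigl(j^{-\frac1{2\theta-1}}\bigr)$ and $\|x^{s_j}-x^*\|=O\bigl(j^{-\frac{1-\theta}{2\theta-1}}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\mathcal S$ is infinite by Theorem~\ref{thm:stationary}.
By Theorem~\ref{thm:main} and Lemma~\ref{lem:mu}, $\mu_k\le\bar\mu$ for all large $k$.
Since $\mu_{s_{j+1}}\ge\sigma_2^{s_{j+1}-s_j-1}\mu_{\min}$, the gaps are bounded.

Let $k=s_j$ be large, so that $x^{k+1}=x^{s_{j+1}}$ and $\delta_k=e_j-e_{j+1}$.
Applying \eqref{eq:KL}, then \eqref{eq:subgradient} and Lemma~\ref{lem:basic}(a), we find
\[
	e_{j+1}^\theta\le c\,\dist\bigl(0,\partial F(x^{k+1})\bigr)\le c\beta(L+M_B+\bar\mu)\sqrt{e_j-e_{j+1}}\,;
\]
the first inequality is trivial if $e_{j+1}=0$.
After squaring, Lemma~\ref{lem:rates} gives the three claims on $\{e_j\}$.
The claims on the iterates follow because, by \eqref{eq:length},
\[
	\|x^{s_j}-x^*\|\le\Psi(e_j)=O\bigl(e_j^{\min\{1/2,\,1-\theta\}}\bigr).\qedhere
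\]
\end{proof}

\section{Nonmonotone globalization}\label{sec:nm}

The experiments in \cite{DDK} use an averaged acceptance test in the style of Zhang \& Hager \cite{ZH}.
For a fixed $\nu\in(0,1]$, this variant of Algorithm~\ref{alg} sets
\[
	\Phi_0\coloneqq F(x^0),\qquad
	\Phi_{k+1}\coloneqq\nu F(x^{k+1})+(1-\nu)\Phi_k,\qquad
	\ared_k\coloneqq\Phi_k-F(\hat x^k).
\]
The KL analysis in \cite{DDK} covers only $\nu=1$.
For other methods with this test, Qian, Tao, Pan \& Qi \cite{QTPQ} and Kanzow \& Lehmann \cite{KL} prove convergence through estimates over windows of iterations whose length depends on $\nu$.
In our argument a single step still suffices.

\begin{theorem}\label{thm:nm}
Suppose that Assumptions~\ref{ass:general}--\ref{ass:KL} hold for the nonmonotone variant.
Then $x^k\to x^*$ and $\sum_k\ell_k<\infty$.
\end{theorem}
\begin{proof}
Redefine $\delta_k\coloneqq\Phi_k-F(x^{k+1})$ and $a_k\coloneqq\Phi_k-F(x^*)$, so that $a_k-a_{k+1}=\nu\delta_k$.
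If $F(x^k)\le\Phi_k$, then \eqref{eq:decrease} holds at $k$, whether or not $k$ is successful, and hence $F(x^{k+1})\le\Phi_{k+1}\le\Phi_k$.
By induction, \eqref{eq:decrease} holds for all $k$, and Lemma~\ref{lem:basic} remains valid.
The sequence $\{\Phi_k\}$ is nonincreasing and bounded below, so $\delta_k\to0$ and $a_k\downarrow0$.

We verify \eqref{eq:onestep} with $\Psi$ replaced by $\nu^{-2}\Psi$, also in $V_k$.
Let $k\in\mathcal S$ with $a_k<\eta$ and $V_k\le\varepsilon$.
From $\ell_k\le\beta\sqrt{a_k/\nu}$ we again get $x^k,x^{k+1}\in\ball_\varepsilon(x^*)$.
Put $b\coloneqq F(x^{k+1})-F(x^*)=a_k-\delta_k$.

If $b\le a_k/2$, then $a_{k+1}\le(1-\nu/2)a_k$ and $\sqrt{a_{k+1}}\le(1-\nu/4)\sqrt{a_k}$.
Therefore
\[
	\ell_k\le4\beta\nu^{-3/2}\bigl(\sqrt{a_k}-\sqrt{a_{k+1}}\bigr).
\]
If $b>a_k/2$, then $0<b\le a_k<\eta$, and \eqref{eq:KL} at $x^{k+1}$ gives
\[
	\ell_k\le\beta\chi'(b)\delta_k\le\beta\nu^{-1}\chi'(a_k/2)(a_k-a_{k+1})\le2\beta\nu^{-1}\bigl(\chi(a_k/2)-\chi(a_{k+1}/2)\bigr).
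\]
The last paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the KL property, convergence of RPQN follows from two estimates on a single step, in which the regularization parameter does not appear.
The rule for updating this parameter matters only for stationarity of the limit and for the rates.
In the convergence proof, local Lipschitz continuity of $\nabla f$ is used once, in \eqref{eq:subgradient}.
We do not know whether mere continuity of $\nabla f$ would suffice.

\appendix

\section{Global convergence without Lipschitz continuity}\label{sec:appendix}

Nothing above depends on this appendix.
It shows that Lemma~\ref{lem:candidate}, combined with the summation idea of \cite[Lemma~3.9]{DDK}, also gives \cite[Theorems~3.10 and~3.11]{DDK}.
Here we use lower semicontinuity of $F$, which \cite{DDK} takes as part of its standing setting.

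\begin{proposition}
Suppose that Assumptions~\ref{ass:general} and~\ref{ass:B} hold and that $F$ is lower semicontinuous.
Then, for Algorithm~\ref{alg}, $\mathcal K$ is infinite and $\liminf_{k\in\mathcal K}\mu_k\|d^k\|=0$.
If $\nabla f$ is uniformly continuous, then also $\liminf_{k\in\mathcal K}\dist(0,\partial F(\hat x^k))=0$.
\end{proposition}
\begin{proof}
If the first assertion fails, there is $\omega>0$ with $\mu_k\|d^k\|\ge\omega$ for all large $k\in\mathcal K$ (vacuously so if $\mathcal K$ is finite).
By \eqref{eq:decrease}, $\delta_k\ge\frac12c_1\omega\ell_k$ for all large $k$.
Hence $\sum_k\ell_k<\infty$, and $\{x^k\}$ converges to a point $z$, which lies in $\dom\varphi$ by lower semicontinuity of $F$.
Choose $r>0$ so small that $f$ is $C^1$ on an open set containing $\ball_{2r}(z)$ and
\[
	\|\nabla f(y)-\nabla f(y')\|+M_Br\le\tfrac12(1-c_1)\omega\qquad\text{for all }y,y'\in\ball_{2r}(z).
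\]
Take $\mu^*$ from Lemma~\ref{lem:candidate} for $\ball_r(z)$.
For large $k$ with $\mu_k\ge\mu^*$, the identity \eqref{eq:modelerror}, the mean value theorem and \eqref{eq:candidate2} give
\[
	\pred_k-\ared_k\le\tfrac12(1-c_1)\omega\|d^k\|\le(1-c_1)\pred_k,
\]
so $k\in\mathcal S$.
Thus $\mu_{k+1}\le\max\{\mu_{\max},\sigma_2\mu^*\}$ for all large $k$.
It follows that $\mathcal S$ is infinite and $\mu_k\|d^k\|=\mu_k\ell_k\to_{\mathcal S}0$, a contradiction.

The second assertion follows from the inclusion in \eqref{eq:candidate2}, since $\mu_k\|d^k\|\to0$ along a subsequence forces $d^k\to0$ along it.
\end{proof}

\end{document}
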